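# Walking between Stable Allocations: The Hirsch Bound for Polymatroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata and Yokoi (2017) introduced stable allocations for a pair of totally ordered polymatroids. Their algorithm always returns a vertex of the polymatroid intersection polytope, and every maximal vertex is stable for a suitable pair of orders. We ask how many edges of the polytope are needed to move from one allocation to another when the preferences change.

We prove that the intersection of any two polymatroids satisfies the Hirsch bound: if it has dimension $n$ and $m$ facets, then its diameter is at most $m-n$. We also prove that every face, including the common base polytope, has diameter at most $4n^2+2n$, regardless of the number of facets. For common base polytopes, this is best possible up to a constant factor. The proof first perturbs the facets so that the tight ones form two laminar families. It then runs a deferred acceptance procedure that starts at an arbitrary vertex and chooses its priorities along the way. In the perturbed polytope, the resulting walk never returns to a facet that it has left.

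## 1 Introduction

The greedy algorithm of Edmonds [6] turns a total order on the ground set into a maximal vertex of a polymatroid, and every maximal vertex arises in this way. Thus one can move around a polymatroid by changing an order. Iwata and Yokoi [9] gave a two-sided counterpart of the greedy algorithm. Given two polymatroids with one order each, they find a stable allocation by extending the deferred acceptance algorithm of Gale and Shapley [8].

In this paper, we fix the two polymatroids and let the orders vary. We show that deferred acceptance also provides a way of moving along the edges of the polymatroid intersection polytope, and that the resulting paths are short.

**Problem Description** Let $E$ be a set of $n\ge 1$ elements. A *polymatroid rank function* is a monotone submodular function $f:2^E\to\mathbf R$ with $f(\emptyset)=0$. Its polytope is

$$\mathbf P(f)=\{\,x\in\mathbf R^E\mid x\ge \mathbf 0,\ \forall A\subseteq E: x(A)\le f(A)\,\}.$$

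For $x\in\mathbf P(f)$, the sets $A$ with $x(A)=f(A)$ are closed under union and intersection. We write $\mathrm{sat}_f(x)$ for the largest of them, and $\mathrm{dep}_f(x,e)$ for the smallest one containing $e\in\mathrm{sat}_f(x)$.

Given two rank functions $h$ and $f$, put $P=\mathbf P(h)\cap\mathbf P(f)$. An element $e$ with $h(\{e\})=0$ or $f(\{e\})=0$ vanishes on $P$ and can be deleted. We assume that there is no such element, so that $P$ has dimension $n$.

**Definition 1.1** ([9])**.** Let $\succ_{\rm H}$ and $\succ_{\rm F}$ be total orders on $E$. A vector $x\in P$ is a *stable allocation* if each $e\in E$ satisfies at least one of the following.

- $e\in\mathrm{sat}_h(x)$, and $e$ is the $\succ_{\rm H}$-worst element of $\mathrm{dep}_h(x,e)$.
- $e\in\mathrm{sat}_f(x)$, and $e$ is the $\succ_{\rm F}$-worst element of $\mathrm{dep}_f(x,e)$. ■

The algorithm in [9] returns the $\succ_{\rm H}$-*optimal* stable allocation, which maximizes $\sum\{x(e)\mid e\succeq_{\rm H}a\}$ over the stable allocations for all $a\in E$ simultaneously. This allocation is a vertex of $P$. Conversely, each componentwise maximal vertex is stable for some pair of orders (Proposition 2.1).

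Suppose that the preferences change, and that the old allocation is to be converted into the new one by steps along edges of $P$. How many steps are needed? The *diameter* of a polytope is the largest number of edges on a shortest path between two vertices, so this is a question on the diameter of $P$ and its faces.

**Our Contribution** We prove the following two theorems for arbitrary real-valued rank functions. No nondegeneracy is assumed.

**Theorem 1.2.** If $P=\mathbf P(h)\cap\mathbf P(f)$ has $m$ facets, then its diameter is at most $m-n$.

Let $\ell$ be the largest number of sets in a chain $A_1\subsetneq\dots\subsetneq A_\ell$ such that all the inequalities $x(A_i)\le h(A_i)$, or all the inequalities $x(A_i)\le f(A_i)$, define facets of $P$. Clearly $\ell\le n$.

**Theorem 1.3.** Let $G$ be a $d$-dimensional face of $P$, and let $m_G$ be the number of facets of $P$ that meet $G$ without containing it. Then the diameter of $G$ is at most

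$$\min\{\,m_G-d,\ \ 4n\ell+2n\,\}\ \le\ 4n^2+2n.$$

Theorem 1.2 is the case $G=P$. If $P$ is simple, then $m_G$ is the number of facets of $G$, and so every face satisfies the Hirsch bound. If $P$ is not simple, then $m_G$ may be larger, and we do not claim the Hirsch bound for its proper faces. The bound $4n\ell+2n$ is optimal for faces up to a constant factor (Section 6).

The *common base polytope* $\{x\in P\mid x(E)=h(E)=f(E)\}$ is a face whose points are all maximal. Hence any two of its vertices are joined by a path of at most $4n^2+2n$ edges, on which every vertex is a stable allocation for some preferences.

**Related Diameter Bounds** The Hirsch conjecture asserted the bound $m-n$ for all $n$-dimensional polytopes with $m$ facets, and was disproved by Santos [13]. The bound does hold for several classes.

- Naddef [10] proved it for 0/1-polytopes. These include matroid intersection polytopes, but not polymatroid intersections with larger rank values.
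- Borgwardt, De Loera, and Finhold [3] proved it for network flow polytopes. Their bound $N_1+N_2-1$ for $N_1\times N_2$ transportation polytopes is a special case of Theorem 1.3. These polytopes belong to the bipartite network setting of Baïou and Balinski [2].
- Adiprasito and Benedetti [1] proved it for normal flag complexes. The flag condition fails in our setting, already when $P$ is a triangle.

Paths on a single polymatroid were studied by Topkis [14], who bounded its diameter by $\min\{2n,\binom n2+1\}$. Finding shortest paths on base polytopes is NP-hard [4].

For two polymatroids, the best earlier bound that we know of is $O(n^3\log n)$. It follows from the theorem of Dadush and Hähnle [5] on polyhedra with wide normal cones, since each vertex of $P$ is determined by a totally unimodular subsystem [6]. The recent strongly polynomial bound of Natura [11] concerns circuit walks, which need not follow edges.

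**Related Techniques** Our pivots correspond to the cycle augmentations of Iwata and Yokoi [9], and we count them by their argument with monotone pointers. Our invariant (S) is modeled on their invariant that a rejected element never falls below its value in a stable allocation. It also plays the role of the shaded edges in [3]. Moving the root of a spanning tree between pivots is familiar from Orlin's network simplex algorithm [12]. The perturbation adapts the nested set refinement of a matroid polytope [7] to the facets of an intersection. The main additional ingredient is a rule for choosing priorities during the walk, which prevents a return to any facet.

**Organization** Section 2 relates stable allocations to vertices, perturbs the polytope, and represents its faces by graphs. Section 3 describes the algorithm. Section 4 establishes its invariants, and Section 5 shows that it never revisits a facet. The diameter bounds are derived in Section 6.

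## 2 Vertices and Facets

### 2.1 Stable Allocations as Vertices

**Proposition 2.1.** For any pair of orders, the $\succ_{\rm H}$-optimal stable allocation is a vertex of $P$. A vertex of $P$ is stable for some pair of orders if and only if it is componentwise maximal in $P$.

*Proof.* Let $x$ be stable, and let $G$ be the smallest face containing $x$. Every rank inequality that holds with equality at $x$ does so on $G$. Hence all points of $G$ are stable. If $x$ is $\succ_{\rm H}$-optimal, then every prefix sum with respect to $\succ_{\rm H}$ is maximized over $G$ at the relative interior point $x$. All prefix sums are then constant on $G$, and so $G=\{x\}$.

A vector $x\in P$ is maximal exactly when $\mathrm{sat}_h(x)\cup\mathrm{sat}_f(x)=E$. Thus stable allocations are maximal.

Conversely, let $x$ be a maximal vertex with support $S$. Partition $S\cap\mathrm{sat}_h(x)$ into *$h$-classes* according to the value of $\mathrm{dep}_h(x,\cdot)$, and define $f$-classes likewise. A set $A$ with $x(A)=h(A)$ meets $S$ in a union of $h$-classes, and the same holds for $f$. Since $x$ is a vertex, the characteristic vectors of the classes span $\mathbf R^S$. A nonzero term in the determinant of a basis then assigns to each $e\in S$ a class containing $e$, with no class used twice.

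Let $D$ be the set of elements assigned to $h$-classes. In $\succ_{\rm H}$, list $S\setminus D$ first, then $D$ in nondecreasing order of $|\mathrm{dep}_h(x,\cdot)|$, and then $E\setminus S$. Define $\succ_{\rm F}$ symmetrically. Monotonicity of $h$ gives $\mathrm{dep}_h(x,e)\subseteq S\cup\{e\}$. Hence every $e\in D\cup(\mathrm{sat}_h(x)\setminus S)$ is $\succ_{\rm H}$-worst in $\mathrm{dep}_h(x,e)$. The symmetric statement for $f$ covers the remaining elements. □

### 2.2 Perturbing the Facets

Each inequality $x(e)\ge0$ defines a facet of $P$. Every other facet is given by $x(A)\le b(A)$ for a unique nonempty set $A$, where $b(A)>0$ equals $h(A)$ or $f(A)$. Partition these sets into families $\mathcal H$ and $\mathcal F$ with $b=h$ on $\mathcal H$ and $b=f$ on $\mathcal F$. For $p:\mathcal H\cup\mathcal F\to\mathbf R_{>0}$ and $\varepsilon>0$, put $b'=b-\varepsilon p$ and

$$Q=\{\,x\in\mathbf R^E\mid x\ge\mathbf 0,\ \forall A\in\mathcal H\cup\mathcal F: x(A)\le b'(A)\,\}\subseteq P.$$

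No inequality has been added to the $m$ facet inequalities of $P$. We say that $A$ and $B$ *cross* if $A\cap B$, $A\setminus B$, and $B\setminus A$ are all nonempty.

**Lemma 2.2 (Perturbation).** We can choose $p$ and $\varepsilon$ so that $Q$ is $n$-dimensional and the following hold.

**(a1)** At each point of $Q$, the inequalities holding with equality have linearly independent normals.

**(a2)** If $A,B\in\mathcal H$ cross, then $x(A\cap B)<h(A\cap B)-\varepsilon p(A)-\varepsilon p(B)$ for all $x\in Q$. The same holds for $\mathcal F$ and $f$.

**(a3)** For each vertex $z$ of $Q$, the $n$ equations defining $z$, taken with their unperturbed right-hand sides, define a vertex $\pi(z)$ of $P$.

*Proof.* Let $A,B\in\mathcal H$ cross, and put $C=A\cap B$. If $h(C)=h(A)$, then submodularity gives $h(A\cup B)\le h(B)$. The facet $x(B)=h(B)$ would then lie in the facet $x(e)=0$ for $e\in A\setminus B$, which is impossible. By symmetry, $h(C)<\min\{b(A),b(B)\}$.

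Since $x(C)\le h(C)$ is valid for $P$, linear programming duality gives multipliers $\lambda_K\ge0$ $(K\in\mathcal H\cup\mathcal F)$ with

$$\textstyle\sum_K\lambda_K\chi_K\ge\chi_C,\qquad \sum_K\lambda_Kb(K)\le h(C).$$

As $C\neq\emptyset$, the multipliers sum to at least one. Hence some $K_0$ satisfies $\lambda_{K_0}>0$ and $b(K_0)\le h(C)$. Every $x\in Q$ satisfies

$$x(C)\le\textstyle\sum_K\lambda_Kb'(K)\le h(C)-\varepsilon\lambda_{K_0}p(K_0).$$

Thus (a2) holds for this pair if $\lambda_{K_0}p(K_0)>p(A)+p(B)$. Since $b(K_0)<\min\{b(A),b(B)\}$, the choice $p(K)=M^{-b(K)}$ with large $M$ meets this requirement for all crossing pairs in $\mathcal H$ and in $\mathcal F$.

These requirements are strict, so we may change $p$ slightly. Each minimal linear dependence among the normals involves the vectors $\chi_K$ with coefficients $\mu_K$ that are not all zero. Choose $p$ so that $\sum_K\mu_Kp(K)\ne0$ for each such dependence. Then $\sum_K\mu_Kb'(K)\neq0$ for small $\varepsilon>0$, which gives (a1).

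Finally, for small $\varepsilon$ we have $b'>0$, and each basic solution that is infeasible for $P$ remains infeasible after the perturbation. This gives full dimension and (a3). □

We fix such a $Q$. By (a1), it is a simple polytope. From now on, tightness refers to the inequalities of $Q$.

**Lemma 2.3 (Uncrossing).** Let $x,y\in Q$. Suppose that $A\in\mathcal H$ is tight at $x$, and that $C_1,\dots,C_k\in\mathcal H$ are disjoint sets, tight at $y$, none of which contains $A$. Then $W=A\setminus\bigcup_iC_i$ satisfies $y(W)\le x(W)$. If equality holds, then $A$ is tight at $y$, and each $C_i$ meeting $A$ is contained in $A$ and is tight at $x$. The same holds for $\mathcal F$.

*Proof.* Let $I$ index the sets that cross $A$, and let $J$ index those contained in $A$. Put $\sigma=\sum_{j\in J}b'(C_j)$. If $I=\emptyset$, then $y(W)\le b'(A)-\sigma\le x(W)$, and the claims follow.

If $I\ne\emptyset$, then (a2) gives

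$$x(W)>h(A)-\textstyle\sum_{i\in I}\bigl(h(A\cap C_i)-\varepsilon p(C_i)\bigr)-\sigma.$$

On the other hand, $y\in P$ implies

$$y(W)\le h\bigl(A\cup\textstyle\bigcup_{i\in I}C_i\bigr)-\sum_{i\in I}\bigl(h(C_i)-\varepsilon p(C_i)\bigr)-\sigma.$$

By submodularity, the first term is at most $h(A)+\sum_{i\in I}(h(C_i)-h(A\cap C_i))$. Hence $y(W)<x(W)$. □

Taking $x=y$ and $k=1$, we see that the members of $\mathcal H$ tight at any one point form a laminar family, and so do those of $\mathcal F$.

### 2.3 Block Graphs

Consider a digraph with nodes $\mathrm H$, $\mathrm F$, and $w_e$ $(e\in E)$. Its arcs are $e^+=(\mathrm H,w_e)$ and $e^-=(w_e,\mathrm F)$ for $e\in E$, and $r=(\mathrm F,\mathrm H)$. We call every node other than $\mathrm H$ a *receiver*.

Identify $x\in\mathbf R^E$ with the circulation having value $x(e)$ on $e^+$ and $e^-$, and value $x(E)$ on $r$. Let $\delta v$ be the set of arcs incident to $v$. For $a\in\delta v$, let $x_v(a)$ be the inflow to $v$ along $a$, that is, $x(a)$ if $a$ enters $v$ and $-x(a)$ otherwise. Each inequality of $Q$ is attached to one node as a set of arcs.

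- At $\mathrm H$, identify $A\in\mathcal H$ with $\{e^+\mid e\in A\}$. The inequality is $-x_{\rm H}(A)\le b'(A)$.
- At $\mathrm F$, identify $A\in\mathcal F$ with $\{e^-\mid e\in A\}$. The inequality is $x_{\rm F}(A)\le b'(A)$.
- At $w_e$, the only set is $\{e^-\}$. The inequality is $x_{w_e}(e^-)\le0$.

We also regard $\delta v$ as tight at every point. Sets at different nodes are always distinguished.

For $x\in Q$, the $x$-tight sets at $v$ form a laminar family with largest member $\delta v$, so we can speak of *parents* and *children*. The *block* $\beta_x(B)$ of a tight set $B$ is obtained from $B$ by removing its children. For nonempty $A\subseteq\delta v$, let $\mathrm{cl}_x(A)$ be the smallest $x$-tight set at $v$ containing $A$. We write $\mathrm{dep}_v(x,a)=\mathrm{cl}_x(\{a\})$.

The *block graph* of $x$ has one node for each block. Each arc joins the two blocks that contain it at its two ends.

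**Lemma 2.4 (Block Graph).** The block graph is a tree if $x$ is a vertex of $Q$. It is connected and has exactly one cycle if $x$ is an interior point of an edge. In the latter case, the edge is parallel to the unit circulation on that cycle.

*Proof.* Suppose that $k$ inequalities are tight at $x$. The block graph has $n+2+k$ nodes and $2n+1$ arcs. Its circulations are exactly the directions that keep these inequalities tight. By (a1), they form a space of dimension $n-k$. The dimension formula for the cycle space shows that the graph is connected. Now take $k=n$ or $k=n-1$. □

**Lemma 2.5 (Comparison).** Let $x,y\in Q$, and let $v$, $A$, $B$, $W$ be as in one of the following cases.

1. $v$ is a receiver, $A$ is $x$-tight, $B=\mathrm{cl}_y(A)$, and $W=A\cap\beta_y(B)$.
2. $v=\mathrm H$, $A$ is $y$-tight, $B=\mathrm{cl}_x(A)$, and $W=A\cap\beta_x(B)$.

Then $y_v(W)\le x_v(W)$. If equality holds, then $A=B$ and $\beta_x(B)\subseteq W$. In Case 2, equality also implies that all children of $B$ at $x$ are $y$-tight.

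*Proof.* Consider the children of $B$, taken at $y$ in Case 1 and at $x$ in Case 2. None of them contains $A$. If $A\in\mathcal H\cup\mathcal F$, apply Lemma 2.3 to $A$ and these children. In Case 2, interchange $x$ and $y$, and note that $x_{\rm H}$ is the negative of the flow on $A$. This gives the inequality.

Equality makes $A$ tight at both points, and hence $A=B$. The children are then contained in $A$ and are tight at both points, which gives the remaining claims.

If $A=\delta v$, the same conclusions follow from $x_v(\delta v)=y_v(\delta v)=0$. The case $A=\{e^-\}$ at $w_e$ is immediate. □

## 3 Algorithm

We describe a walk from an arbitrary vertex of $Q$ to a fixed target vertex $y$.

A *rooted vertex* is a vertex $x$ together with one of its blocks $\rho$, called the *root*. The *exit* of any other block is the first arc on its path to $\rho$ in the block graph. Every arc is the exit of exactly one block. If this block is at $v$, we say that $v$ *holds* the arc. In particular, a node holds no arc of a root located at that node.

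There are two procedures. In both, $\rho=\beta_x(X)$ is the root and $v$ is its node.

The procedure $\mathsf{Flip}(a)$, for $a\in\rho$, moves the root to the block at the other end of $a$. Afterwards $v$ holds $a$. The vector $x$ and the holders of the other arcs are unchanged.

The procedure $\mathsf{Pivot}(C)$ applies when $v$ is a receiver and $C$ is a child of $X$, or when $v=\mathrm H$ and $C=X\ne\delta\mathrm H$. It *releases* the inequality of $C$ and follows the resulting edge of $Q$ to its other end.

Let us examine a pivot. The release merges $\rho$ with another block $\beta$ at $v$. This is the block of $C$ if $v$ is a receiver, and the block of the parent of $X$ if $v=\mathrm H$. The merged block inherits the exit of $\beta$, so that every block has an exit in the interior of the edge. The tree path from $\beta$ to $\rho$ becomes the unique cycle. Since $C$ becomes slack, flow is sent along this path from $\beta$ to $\rho$. Therefore:

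**(M)** During a pivot, for every node $u$ and $a\in\delta u$, the value $x_u(a)$ is nonincreasing if $u$ holds $a$, and is nondecreasing otherwise. The inflow $x_v(\rho)$ strictly increases.

At the end of the edge, exactly one set $Z$ *enters*, that is, becomes tight. It splits one block into $\beta_x(Z)$ and the new block of the parent of $Z$. The inflow to $\beta_x(Z)$ has increased along the edge if $Z$ is at a receiver, and has decreased if $Z$ is at $\mathrm H$. Hence the split block lies on the cycle, and we have the following.

**(E)** The exit of the split block lies outside $Z$ if $Z$ is at a receiver, and inside $Z$ if $Z$ is at $\mathrm H$.

The part of the split block that does not contain this exit becomes the new root. With this choice, a pivot does not change the holder of any arc.

**Counters** Root the target $y$ at $\beta_y(\delta\mathrm H)$, and root the initial vertex arbitrarily. Give each arc $a$ a counter $c(a)$, equal to $1$ if its holders at these two rooted vertices differ, and to $2$ otherwise. Each flip of $a$ decreases $c(a)$ by one. Thus $a$ has its target holder exactly when $c(a)$ is even. At a node $v$, an arc $a\in\delta v$ is

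- *final* if $c(a)=0$ and $v$ holds $a$,
- *closed* if $c(a)=0$ and $v$ does not hold $a$,
- *waiting* if $c(a)=1$ and $v$ does not hold $a$, and
- *temporary* otherwise.

The algorithm will flip only arcs with positive counters. Hence final and closed arcs keep their status, a waiting arc can only become final, and no arc ever becomes temporary. An arc that is waiting or final at $v$ is the exit of a block of $y$ at $v$. An arc that is closed at $v$ is not such an exit.

**Lists** Let $X$ be an $x$-tight set at a receiver. Its *level* is $\mathrm{cl}_y(X)$, and $\tau(X)$ denotes the exit of the target block $\beta_y(\mathrm{cl}_y(X))$. A child of $X$ is *principal* if it has the same level as $X$. Note that the other children are disjoint from $\beta_y(\mathrm{cl}_y(X))$. We keep the principal children in an ordered list $L(X)$ with the following property.

**(L)** If a member of $L(X)$ contains $\tau(X)$, then it is the last member.

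The initial lists are arbitrary subject to (L). They are updated as follows.

- Only the first member $C$ of a list is ever released. It is replaced by the list $L(C)$.
- Suppose that $Z$ enters as a principal child of $Z^+$. The members of $L(Z^+)$ contained in $Z$ are removed and form $L(Z)$, in the same order. If $\tau(Z)\in Z$, then $Z$ is put last in $L(Z^+)$. Otherwise, $Z$ takes the position of the last removed member, or is put first if no member was removed.
- If $Z$ enters as a child that is not principal, then $L(Z^+)$ is unchanged, and $L(Z)$ is ordered arbitrarily subject to (L).

Each update preserves (L).

**Algorithm 1** Walk to the vertex $y$

```
 1: initialize the root, the counters, and the lists;
 2: while x ≠ y do
 3:   let ρ = β_x(X) be the root, and let v be its node;
 4:   if ρ contains an arc a that is temporary at v then Flip(a);
 5:   else if v is a receiver then
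 6:     if L(X) is nonempty then Pivot(the first member of L(X));
 7:     else Flip(τ(X));
 8:   else if some waiting arc a ∈ ρ satisfies dep_H(y,a) ⊆ X then
 9:     choose such an arc a with dep_H(y,a) minimal, and Flip(a);
10:   else Pivot(X);
11: end while
```

**Example 3.1.** Let $E=\{1,2\}$, $h(A)=|A|$, and $f(A)=3/2$ for $A\ne\emptyset$. Then $P$ is a pentagon and needs no perturbation. Start at $(1,0)$, rooted at the block of $\delta\mathrm H$, and let $y=(1/2,1)$. The arcs $r$ and $2^-$ have counter $2$, and the others have counter $1$.

The algorithm flips $r,2^-,2^-,r,2^+$ in this order. It then releases $x(2)\ge0$ and reaches $(1,1/2)$, where $\{1^-,2^-\}$ enters at $\mathrm F$. Next it flips $1^-$ and $1^+$, releases $x(1)\le1$, and arrives at $y$. ■

## 4 Invariants

We show that the algorithm is well defined and maintains the following conditions, both at vertices and in the interiors of edges.

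**(S)** If $a$ is closed at $v$, then $x_v(a)\le y_v(a)$.

**(F)** Let $a$ be final at a receiver $v$, and put $X=\mathrm{dep}_v(x,a)$ and $Y=\mathrm{dep}_v(y,a)$. Then $X\subseteq Y$, and all arcs of $X\cap\beta_y(Y)$ other than $a$ are closed at $v$.

**(H)** Let $a$ be final at $\mathrm H$, and put $X=\mathrm{dep}_{\rm H}(x,a)$ and $Y=\mathrm{dep}_{\rm H}(y,a)$. Then $Y\subseteq X$, and all arcs of $Y\cap\beta_x(X)$ other than $a$ are closed at $\mathrm H$.

They hold at the beginning because all counters are positive. We say that an arc $a$ is *done* if $c(a)=0$ and $x(a)=y(a)$.

**Lemma 4.1.** Assume (S), and let $v,A,B,W$ be as in Lemma 2.5. If each arc of $W$ is closed at $v$ or done, then all arcs of $W$ are done and equality holds in Lemma 2.5. In particular, $A=B$ and all arcs of $\beta_x(B)$ are done.

*Proof.* Each $a\in W$ satisfies $x_v(a)\le y_v(a)$, while $y_v(W)\le x_v(W)$. □

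**Lemma 4.2 (Propagation).** Assume (S), (F), and (H). If the exit of a block is done, then all arcs of the block are done. Moreover, $x=y$ holds in each of the following cases.

1. $x$ is a rooted vertex, and all arcs of the root are done.
2. $x$ is in the interior of the edge of a pivot, and some arc of the cycle is done.

*Proof.* A done exit $a$ is final at its holder. With $X$ and $Y$ as in (F) or (H), apply Lemma 4.1 to $(A,B)=(X,Y)$ or $(A,B)=(Y,X)$, respectively. This proves the first claim. Every arc is an exit, and following exits from any block leads to the root or to the cycle. Applying the first claim backwards along these paths shows that all arcs are done. □

In the next three lemmas, we assume that the invariants hold at a rooted vertex $x\ne y$, with $\rho$, $X$, and $v$ as in Line 3.

**Lemma 4.3 (Flip).** If the algorithm calls $\mathsf{Flip}$, then its argument belongs to $\rho$ and has a positive counter, and the invariants are maintained.

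*Proof.* At Line 4, the arc has counter $2$, since $v$ does not hold it. No arc becomes final or closed, so there is nothing to check.

At Line 7, put $Y=\mathrm{cl}_y(X)$, $a=\tau(X)$, and $W=X\cap\beta_y(Y)$. Since $X$ has no principal child, we have $W\subseteq\rho$. The arcs of $W\setminus\{a\}$ are neither temporary nor exits of target blocks at $v$, so they are closed. If $a\notin W$, then Lemma 4.1 gives $X=Y$, which implies $a\in W$, a contradiction. Thus $a\in\rho$, and $a$ is waiting. After the flip, it satisfies (F).

At Line 9, put $Y=\mathrm{dep}_{\rm H}(y,a)$ and $W=Y\cap\rho$. Another waiting arc $u\in W$ would satisfy $\mathrm{dep}_{\rm H}(y,u)\subsetneq Y$, contrary to the choice of $a$. Hence all arcs of $W\setminus\{a\}$ are closed, and $a$ satisfies (H) after the flip.

In both cases, Lemma 2.5 and (S) for $W\setminus\{a\}$ give $y_v(a)\le x_v(a)$. This is (S) for $a$ at its other end, where it has become closed. □

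**Lemma 4.4 (Release).** If the algorithm calls $\mathsf{Pivot}$, then the procedure is applicable, and (F) and (H) hold in the interior of the edge. Moreover, the exit $a$ of the block merged with $\rho$ is not done at $x$.

*Proof.* Among the arcs held by $v$, the release changes the dependence set or the block of $a$ only. So it suffices to consider the case that $a$ is final. Recall that $\rho$ contains no temporary arc.

**Line 6:** Let $C$ be the released set, and put $Y=\mathrm{cl}_y(X)=\mathrm{cl}_y(C)$. By (F), we have $a\in C\subseteq\mathrm{dep}_v(y,a)$. Hence $Y=\mathrm{dep}_v(y,a)$ and $a=\tau(X)$. By (L), the first member $C$ is the only member of $L(X)$. Thus $W=X\cap\beta_y(Y)$ is contained in $\rho\cup C$. The arcs of $W\cap\rho$ are closed, and so are those of $(W\cap C)\setminus\{a\}$ by (F). This proves (F) after the release.

If $a$ were done, then Lemma 4.1 would show that all arcs of $\rho$ are done. Lemma 4.2 would then give $x=y$.

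**Line 10:** We first show that $X$ is not $y$-tight. Otherwise, any waiting arc of $\rho$ would pass the test at Line 8, so all arcs of $\rho$ are closed. Lemma 4.1 with $A=B=X$ and Lemma 4.2 then give $x=y$, a contradiction. In particular, $X\ne\delta\mathrm H$, and the pivot is applicable.

Let $X^+$ be the parent of $X$, and put $Y=\mathrm{dep}_{\rm H}(y,a)$. By (H), we have $Y\subseteq X^+$. We need to show that all arcs of $Y\cap\rho$ are closed. Suppose, to the contrary, that $u\in Y\cap\rho$ is waiting, and put $U=\mathrm{dep}_{\rm H}(y,u)$. Since $u$ and $a$ are exits of distinct target blocks, we have $U\subsetneq Y$ and $a\notin U$. Since $u$ failed the test at Line 8, we have $U\not\subseteq X$, and hence $\mathrm{cl}_x(U)=X^+$. All arcs of $U\cap\beta_x(X^+)$ are closed by (H). Lemma 4.1 gives $U=X^+\ni a$, a contradiction. This proves (H) after the release.

If $a$ were done, then Lemma 4.1 with $(A,B)=(Y,X^+)$ would show that the child $X$ is $y$-tight, which we have excluded. □

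**Lemma 4.5 (Pivot).** The invariants hold along the whole edge of a pivot and at the new rooted vertex.

*Proof.* No arc of the cycle is done at the start of the edge. Otherwise, Lemma 4.2, applied backwards along the tree path, would show that the arc $a$ of Lemma 4.4 is done. Hence (S) is initially strict for each arc of the cycle with counter zero.

Suppose that (S) fails somewhere on the edge. Then there is a first interior point at which an arc of the cycle is done. All three invariants hold at that point, so it equals $y$ by Lemma 4.2. This is impossible because $y$ is a vertex. Thus (S) holds on the closed edge.

Now let $x$ denote the new vertex, and let $Z$ enter with parent $Z^+$. If $Z$ is at a receiver, then (E) shows that the dependence sets of the arcs held there are unchanged. So (F) is maintained.

Suppose that $Z$ is at $\mathrm H$ and that the exit $a\in Z$ of the split block is final. To maintain (H), it suffices to show that $Y=\mathrm{dep}_{\rm H}(y,a)$ is contained in $Z$. If not, then $\mathrm{cl}_x(Y)=Z^+$, and all arcs of $Y\cap\beta_x(Z^+)$ are closed by (H) before the split. By Lemma 4.1, the child $Z$ is $y$-tight. As $a\in Z$, this gives $Y\subseteq Z$, a contradiction. □

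## 5 Correctness

We now show that a released set never enters again. The argument is different for the two types of nodes.

**Lemma 5.1.** A set released at $\mathrm H$ never becomes tight again.

*Proof.* Suppose that $X$ is released at a vertex $x$ with root $\rho=\beta_x(X)$, and is tight at a later vertex $x'$. The children of $X$ at $x$ are tight at $x$, and their inequalities hold at $x'$. Subtracting them from $X$ gives $x'_{\rm H}(\rho)\le x_{\rm H}(\rho)$.

By (M), the value $x_{\rm H}(\rho)$ strictly increases in the pivot that releases $X$. It cannot decrease as long as $\mathrm H$ holds no arc of $\rho$. Hence some $a\in\rho$ is flipped to $\mathrm H$ before $x'$ is reached.

At the time of the release, $\rho$ had no temporary arc. So $a$ was waiting then, and is final at $x'$. By (H),

$$\mathrm{dep}_{\rm H}(y,a)\subseteq\mathrm{dep}_{\rm H}(x',a)\subseteq X.$$

Thus $a$ passed the test at Line 8, and $X$ would not have been released. □

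**Lemma 5.2.** A set released at a receiver never becomes tight again.

*Proof.* Let $A$ be released at a receiver $v$, and put $Y=\mathrm{cl}_y(A)$ and $\tau=\tau(A)$. All sets and statuses below are taken at $v$. We follow the algorithm from just after this release up to and including a supposed first reentry of $A$. Flips, releases, and entries are treated as separate events.

Call a currently tight set of level $Y$ a *$Y$-set*. For a $Y$-set $C$, let $T(C)$ be the set of temporary arcs in the blocks of the $Y$-sets contained in $C$. We use the following facts.

**(b1)** *There is always a $Y$-set properly containing $A$. Hence the parent of any $Y$-set contained in $A$ is a $Y$-set.* Initially, the former parent of $A$ is such a set. Whenever such a set is released, its parent has the same level and takes its place.

**(b2)** *The temporary arcs of any one block lie all inside $A$ or all outside $A$.* Just before its release, $A$ was a union of blocks. Whenever two blocks merge, one of them is a root without temporary arcs.

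**(b3)** *The exit of the block of a $Y$-set is temporary, or is final and equal to $\tau$.* This follows from (F).

**(b4)** *A $Y$-set $C$ with $\tau\notin C$ contains a temporary arc of $\beta_y(Y)$.* Otherwise all arcs of $C\cap\beta_y(Y)$ are closed, and Lemma 4.1 gives $C=Y\ni\tau$.

**(b5)** *The set $T(C)$ does not grow while $C$ stays tight.* A release merges the blocks of two sets of the same level. A $Y$-set that enters inside $C$ has a $Y$-set as its parent.

**Case 1: $\tau\in A$.** Suppose that a $Y$-set $C$ containing $\tau$ is released. By (L), it is the only principal child of its parent $X$. The root $\beta_x(X)$ has no temporary arc. So the new value of $T(X)$ equals the old value of $T(C)$.

Applying this to $A$ and to later releases, and using (b5), we see that there is always a $Y$-set $X\supsetneq A$ with $T(X)\subseteq A$. If $A$ enters again, its parent is a $Y$-set contained in $X$. By (b3), the exit of the block of this parent lies in $T(X)\cup\{\tau\}\subseteq A$. This contradicts (E).

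**Case 2: $\tau\notin A$.** We claim that the following condition is maintained.

**(∗)** Let $C\subseteq A$ be a $Y$-set with parent $C^+$. Then all temporary arcs of $\beta_x(C^+)$ lie in $A$, and $T(C')\subseteq A$ for every $C'$ preceding $C$ in $L(C^+)$.

Condition (∗) is trivial when $C^+\subseteq A$. Just after the release of $A$, the other relevant sets are the members of the former list $L(A)$. They stand at the front of their new list, and the temporary arcs of the merged block come from $A$. So (∗) holds initially. Flips clearly preserve it.

Consider the release of the first member $C_1$ of a list $L(X)$. By (b5), we need only check the sets $C$ whose parent after the release is $X$. The temporary arcs of the new block of $X$ are those of the old block of $C_1$. If $C$ was in $L(C_1)$, then its predecessors are unchanged, and (∗) persists. If $C$ followed $C_1$ in $L(X)$, then $T(C_1)\subseteq A$ held before the release. This covers both the merged block and the new predecessors of $C$.

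Consider the entry of a set $Z$ with parent $Z^+$. Suppose first that $Z$ and $Z^+$ are not both $Y$-sets. By (b1), the set $Z$ is then not a $Y$-set contained in $A$, and no such set has its parent or its predecessors changed. Blocks only shrink, so (∗) persists. Suppose next that both are $Y$-sets. There are three kinds of $Y$-sets $C\subseteq A$ to check.

- Let $C\in L(Z)$. The block of its parent is part of the old block of $Z^+$, and its predecessors are among its old predecessors. So (∗) persists.
- Let $C\in L(Z^+)$ and $C\ne Z$. If $Z$ precedes $C$, then all members of $L(Z)$ preceded $C$ before the entry. The block of $Z$ is part of the old block of $Z^+$. Hence the old condition for $C$ gives $T(Z)\subseteq A$, and (∗) persists.
- Let $C=Z$, so that $\tau\notin Z$. If $L(Z)$ is nonempty, then $Z$ takes the position of a $Y$-set contained in $A$ and inherits (∗) from it. Otherwise, $Z$ is first in $L(Z^+)$. The temporary arc given by (b4) lies in $\beta_x(Z)$, since $Z$ has no principal child. It belongs to $A$ and to the old block of $Z^+$. By (b2), all temporary arcs of that block lie in $A$, which gives (∗).

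This proves the claim. Now suppose that $A$ enters again, with parent $A^+$. The block $\beta_x(A^+)$ is disjoint from $A$, so it has no temporary arc by (∗). By (b3), its exit is $\tau$ and is final. Then (F) shows that $A^+\cap\beta_y(Y)$ has no temporary arc. This contradicts (b4) for $A\subseteq A^+$. □

**Theorem 5.3.** Algorithm 1 terminates at $y$, and its path never returns to a facet of $Q$ that it has left.

*Proof.* By Section 4, the algorithm can proceed whenever $x\neq y$. Each flip decreases a nonnegative counter. By Lemmas 5.1 and 5.2, a released inequality never becomes tight again, so the number of pivots is also finite. □

## 6 Diameter

We first bound the length of the walk independently of the number of facets.

**Lemma 6.1.** Algorithm 1 performs at most $4n\ell+2n$ pivots.

*Proof.* Each arc is flipped at most twice. So a given node holds it during at most two periods.

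A set released at $\mathrm F$ equals $\mathrm{dep}_{\rm F}(x,e^-)$, where $e^-$ is the exit of its block. The release strictly enlarges this dependence set. By (E), the dependence set never shrinks while $\mathrm F$ holds $e^-$. Hence the sets charged to $e^-$ in one period form a chain in $\mathcal F$. There are thus at most $2n\ell$ releases at $\mathrm F$.

By (E), a set entering at $\mathrm H$ becomes $\mathrm{dep}_{\rm H}(x,e^+)$, where $e^+$ is the exit of the split block. The entry strictly shrinks this dependence set. It never grows while $\mathrm H$ holds $e^+$, because only the set of the root is released at $\mathrm H$. Hence there are at most $2n\ell$ entries at $\mathrm H$. At most $n$ inequalities are tight initially, so there are at most $2n\ell+n$ releases at $\mathrm H$.

Finally, there is at most one release at each $w_e$ by Lemma 5.2. □

It remains to return from $Q$ to $P$. The map $\pi$ of (a3) sends adjacent vertices to equal or adjacent vertices, since the two images satisfy $n-1$ common independent equations.

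**Lemma 6.2.** For each $d$-dimensional face $G$ of $P$, there is a $d$-dimensional face $G'$ of $Q$, parallel to $G$, whose vertices are mapped by $\pi$ onto the vertices of $G$.

*Proof.* The normal cone of $G$ has dimension $n-d$. Choose a vector $w$ in its relative interior that is not spanned by fewer than $n-d$ facet normals. Let $G'$ be the face of $Q$ maximizing $w$. By duality, $w$ is a positive combination of the normals of a set $J$ of inequalities, and $G'$ consists of the points of $Q$ at which all members of $J$ are tight. These normals are independent by (a1), and $|J|\ge n-d$.

For a vertex $z$ of $G'$, the point $\pi(z)$ satisfies the unperturbed inequalities of $J$ with equality. Hence the same multipliers are optimal for $P$, and $G$ is the face of $P$ defined by $J$. It follows that $\pi(z)\in G$ and $|J|=n-d$. Since $Q$ is simple, $G'$ has dimension $d$ and is parallel to $G$.

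Given a vertex $x$ of $G$, choose $w'$ that is maximized over $G$ only at $x$. Let $z$ be a vertex maximizing $w'$ over $G'$. Then $w'$ is a combination of the normals tight at $z$, with nonnegative coefficients outside $J$. The same coefficients show that $\pi(z)$ maximizes $w'$ over $G$. Thus $\pi(z)=x$. □

*Proof of Theorems 1.2 and 1.3.* Take two vertices of $G$, and lift them to vertices $z$ and $y$ of $G'$ by Lemma 6.2. Run Algorithm 1 from $z$ to $y$. By Theorem 5.3, no inequality tight at $y$ is ever released. In particular, the path stays in $G'$, and its image under $\pi$ is a walk in $G$ between the given vertices. The length of the path is at most $4n\ell+2n$ by Lemma 6.1.

Call an inequality *relevant* if it is tight at some vertex of $G'$ but not on all of $G'$. The corresponding facet of $P$ meets $G$ by (a3). It does not contain $G$, because $G$ and $G'$ are parallel. So there are at most $m_G$ relevant inequalities.

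Each pivot releases a different relevant inequality. Exactly $d$ relevant inequalities are tight at $y$, and these are never released. Hence there are at most $m_G-d$ pivots. This proves Theorem 1.3. For $G=P$, we have $m_G=m$ and $d=n$, which gives Theorem 1.2. □

We conclude with some special cases.

**Sharpness** The Hirsch bound is attained by the cube. For the second bound, partition $E$ into parts of size $\ell\ge 2$. Let $h=f$ be the direct sum, over these parts, of the function $A\mapsto\sum_{i=1}^{|A|}(\ell+1-i)$. The facets other than $x(e)=0$ correspond to the nonempty subsets of the parts, so the longest chain has $\ell$ members. The common base polytope is a product of $n/\ell$ permutohedra, and its diameter is

$$\frac n\ell\binom\ell2=\frac{n(\ell-1)}2.$$

Thus the order $n\ell$ cannot be improved for faces, and the largest diameter of a common base polytope on $n$ elements is $\Theta(n^2)$.

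**Transportation Polytopes** Let $P$ consist of the nonnegative $N_1\times N_2$ matrices whose row and column sums are bounded by positive margins with equal totals. This is a polymatroid intersection, and the transportation polytope $G$ is its common base polytope. Every facet given by a margin contains $G$. Hence $m_G\le N_1N_2$ and $d=(N_1-1)(N_2-1)$, and Theorem 1.3 gives the bound $N_1+N_2-1$ of [3].

**Proper Faces** When $P$ is not simple, a facet of $P$ may meet a face $G$ without defining a facet of $G$. Whether $m_G$ in Theorem 1.3 can always be replaced by the number of facets of $G$ remains open.

## References

[1] K. A. Adiprasito and B. Benedetti: The Hirsch conjecture holds for normal flag complexes, *Mathematics of Operations Research*, **39** (2014), pp. 1340–1348.

[2] M. Baïou and M. Balinski: Erratum: The stable allocation (or ordinal transportation) problem, *Mathematics of Operations Research*, **27** (2002), pp. 662–680.

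[3] S. Borgwardt, J. A. De Loera, and E. Finhold: The diameters of network-flow polytopes satisfy the Hirsch conjecture, *Mathematical Programming*, **171** (2018), pp. 283–309.

[4] J. Cardinal and R. Steiner: Shortest paths on polymatroids and hypergraphic polytopes, arXiv:2311.00779, 2023.

[5] D. Dadush and N. Hähnle: On the shadow simplex method for curved polyhedra, *Discrete & Computational Geometry*, **56** (2016), pp. 882–909.

[6] J. Edmonds: Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and Their Applications* (R. Guy, H. Hanani, N. Sauer, and J. Schönheim, eds.), Gordon and Breach, New York, 1970, pp. 69–87.

[7] E. M. Feichtner and B. Sturmfels: Matroid polytopes, nested sets and Bergman fans, *Portugaliae Mathematica*, **62** (2005), pp. 437–468.

[8] D. Gale and L. S. Shapley: College admissions and the stability of marriage, *American Mathematical Monthly*, **69** (1962), pp. 9–15.

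[9] S. Iwata and Y. Yokoi: Finding a stable allocation in polymatroid intersection, Technical Report METR 2017-02, University of Tokyo, 2017.

[10] D. Naddef: The Hirsch conjecture is true for (0,1)-polytopes, *Mathematical Programming*, **45** (1989), pp. 109–110.

[11] B. Natura: Circuit diameter of polyhedra is strongly polynomial, arXiv:2602.06958, 2026.

[12] J. B. Orlin: A polynomial time primal network simplex algorithm for minimum cost flows, *Mathematical Programming*, **78** (1997), pp. 109–129.

[13] F. Santos: A counterexample to the Hirsch conjecture, *Annals of Mathematics*, **176** (2012), pp. 383–412.

[14] D. M. Topkis: Paths on polymatroids, *Mathematical Programming*, **54** (1992), pp. 335–351.
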